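# An Asynchronous Distributed Network Newton Method with Optimal Superlinear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized consensus problem on a network whose agents wake up at random, one at a time. For their asynchronous network Newton method, Mansoori and Wei proved a linear rate in expectation and a quadratic phase confined to a bounded range of errors. Under the same assumptions, and with the same order of memory and message length, we give a method whose error almost surely decays doubly exponentially in the number $t$ of activations. Its expected error is at most $(1-\pi)^t\,t^{O(\log\log t)}$, where $\pi$ is the smallest activation probability. We show that this is optimal up to the constant in the exponent. We also find the best almost sure rate for messages of unrestricted length: on every connected graph, $(\tau+o(1))\log_2\ln(1/\epsilon)$ activations are necessary and sufficient for accuracy $\epsilon$. The constant $\tau$ depends only on the graph and the activation probabilities.

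## I. Introduction

In many learning and control problems, the objective is divided among agents that can communicate only with their neighbors. When there is no common clock, the agents act at unrelated times, and the natural measure of cost is the total number of activations. Newton's method on a single machine needs $O(\log\log(1/\epsilon))$ steps to reach accuracy $\epsilon$. This paper determines how much of that speed survives in an asynchronous network.

Mansoori and Wei [1] introduced an asynchronous version of the network Newton method [3] for the penalized consensus problem, and extended it to unequal activation probabilities in [2]. They proved almost sure convergence, a linear rate in expectation that degrades with the conditioning, and quadratic decrease while the expected error lies in a certain interval. As observed in [4], [5], this interval does not reach the solution, and the final rate is linear.

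Later work obtained superlinear rates in other settings. DAve-QN [6] is asynchronous and locally superlinear, but uses a master node. DINAS [5] is a synchronous method for the penalized problem, quadratic in outer iterations and linear in communication rounds. DAN [4] is a synchronous method for the consensus problem which floods all local derivatives through the network. It converges quadratically after a damped phase whose length bound is proportional to the initial gradient. Running it under a synchronizer would give a doubly exponential rate, with memory growing with the number of agents. The communication bounds for accelerated first order methods [7], [8] and for cubic Newton methods with inexact averaging [9] are at least logarithmic in $1/\epsilon$. As for lower bounds, an $\Omega(\log\log(1/\epsilon))$ bound for deterministic centralized methods appears in [10], and [11] optimizes over a particular class of asynchronous Newton iterations. We know of no earlier result that identifies the optimal rate on a randomly activated network.

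Our contribution is a method, together with matching lower bounds, for the setting of [1], [2]. Let $n$ be the number of agents, $D$ the diameter, and $\pi$ the smallest activation probability.

1. With $O(1)$ numbers per message and memory proportional to the degree, the error is almost surely at most $\exp(-2^{ct})$ for all large $t$. Here $c>0$ depends only on the graph and the activation probabilities (Theorem IV.6). The number of steps before the quadratic phase is only logarithmic in the initial gradient (Lemma IV.1).
2. The same implementation has expected error at most $(1-\pi)^t t^{O(\log\log t)}$, with a base that is independent of the conditioning (Theorem IV.5). Every method has worst case expected error at least $(1-\pi)^t t^{\Omega(\log\log t)}$ (Theorem IV.8). In particular, superlinear convergence in expectation is impossible.
3. With longer messages, $(\tau+o(1))\log_2\ln(1/\epsilon)$ activations suffice almost surely, and no randomized method improves the constant $\tau$ (Theorems IV.6 and IV.8). Under uniform activation, $\tau=n(1+\frac12+\dots+\frac1n)$ if $D\le2$, and $\tau=\Theta(n(D+\log n))$ if the degrees are bounded.

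To obtain global convergence, we use a bisection step which halves the error in the maximum norm with one derivative evaluation per agent. It is related to proximity scaling for separable convex programs [12] and to maximum norm bounds in discrete convex analysis [13]. We compute it by a path argument of the kind used for the boundary lemma of [14]. The implementations use conjugate gradients [15], Awerbuch's synchronizer [16], and flooding as in [4]. The lower bound counts depth in the dependency graph of the queries, a viewpoint taken from [17].

Section II states the problem and the model. Section III describes the method. Section IV proves the upper and lower bounds. Section V compares the guarantees with those of [1], and Section VI concludes.

**Basic Notation and Notions:** Throughout, $\|x\|=\max_i|x_i|$. Primes denote derivatives, $x^\top$ is the transpose, and $\mathbf 1$ is the vector of ones. We write $V=\{1,\dots,n\}$ and $h_n=\sum_{j=1}^n1/j$. As in [1], arithmetic on real numbers is exact.

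## II. Problem Formulation

Let $n\ge2$ agents form a connected undirected graph of diameter $D$. They solve

$$\min_{x\in\mathbb R^n}\ F(x)=\frac12x^\top(I-W)x+\alpha\sum_{i=1}^nf_i(x_i). \tag{1}$$

Here $\alpha>0$, and $W$ is symmetric and nonnegative with $W\mathbf 1=\mathbf 1$. For $i\ne j$, we have $W_{ij}>0$ exactly when $i$ and $j$ are neighbors. Agent $i$ knows its label and its row of $W$. It holds the scalar $x_i$, with $x_i(0)=0$.

**Assumption 1** (Bounded Hessian). Each $f_i$ is twice continuously differentiable, with $0<m\le f_i''\le M$.

**Assumption 2** (Lipschitz Hessian). Each $f_i''$ is $L$-Lipschitz, where $L>0$.

**Assumption 3** (Random Activation). The active agents $i_1,i_2,\dots$ are independent, with $\mathbb P(i_t=i)=p_i$ and $\pi=\min_ip_i>0$.

The case treated in [1] is $p_i=1/n$. We do not need the bounds on $W_{ii}$ assumed there. Following [1], [2], iteration $t$ permits three actions, in this order.

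- (a) Agent $i=i_t$ evaluates $(f_i,f_i',f_i'')$ at one point $q_t$ and updates $x_i$.
- (b) It sends messages to its neighbors.
- (c) These neighbors send messages to their neighbors.

Write $s\prec t$ if $s<t$ and a message created in action (a) of iteration $s$, if forwarded at every opportunity, reaches $i_t$ before iteration $t$ begins. This relation is transitive, and it orders the activations of each single agent.

A method is *admissible* if $q_t$ is a measurable function of the activation sequence, a random seed, and the evaluations made at the iterations $s\prec t$. The new value of $x_{i_t}$ may also depend on the evaluation at $t$. An admissible method may know $W,\alpha,m,M,L$ and all the values $f_j(0),f_j'(0),f_j''(0)$. Its memory and messages are unrestricted. The methods of [1], [2] are admissible.

Let $x^*$ be the minimizer of (1), and put $A=I-W$, $g=\nabla F$ and $H=\nabla^2F$. We define

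$$\eta(x)=\frac{\|g(x)\|}{\alpha m},\qquad R=\eta(0)=\frac{\max_i|f_i'(0)|}{m}.$$

## III. Asynchronous Newton–Bisection Method

### A. Newton and Bisection Steps

Since $[Av]_i=\sum_jW_{ij}(v_i-v_j)$, we have the maximum principle

$$v_i=\max_jv_j\quad\Longrightarrow\quad[Av]_i\ge0. \tag{2}$$

By the mean value theorem, for each $x$ there is a diagonal matrix $\Sigma\succeq mI$ with

$$g(x)=(A+\alpha\Sigma)(x-x^*). \tag{3}$$

Let $\operatorname{Nw}(c)=c-H(c)^{-1}g(c)$ be the Newton point of $c$.

**Lemma III.1.** *For every $x$, we have $\|x-x^*\|\le\eta(x)$. If $\|c-x^*\|\le r\le m/(2L)$, then $\eta(\operatorname{Nw}(c))\le Lr^2/m$.*

*Proof.* Applying (2) to $v$ or $-v$ gives $\|(A+\alpha\Sigma)v\|\ge\alpha m\|v\|$ for every diagonal $\Sigma\succeq mI$. With (3), this proves the first claim.

Let $z=\operatorname{Nw}(c)$. By Assumption 2, the vector $H(c)(z-x^*)=g(x^*)-g(c)-H(c)(x^*-c)$ has norm at most $\alpha Lr^2/2$. Hence $\|z-x^*\|\le Lr^2/(2m)\le r/4$, and $\|z-c\|\le5r/4$. Therefore

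$$\|g(z)\|=\|g(z)-g(c)-H(c)(z-c)\|\le\frac{\alpha L}{2}\Big(\frac{5r}{4}\Big)^2\le\alpha Lr^2.\qquad\square$$

Far from the solution we use a different step. Put $H_m=A+\alpha mI$ and define

$$\operatorname{Bi}(c,r)=c+\operatorname*{argmin}_{\|d\|\le r/2}\Big\{g(c)^\top d+\frac12d^\top H_md\Big\}. \tag{4}$$

**Lemma III.2.** *If $\|c-x^*\|\le r$, then $\|\operatorname{Bi}(c,r)-x^*\|\le r/2$.*

*Proof.* Let $d$ be the minimizer in (4), and let $w=x^*-c$. Suppose that $\|w-d\|>r/2$. By symmetry, assume $w_i-d_i=\|w-d\|$ for some $i$. Then

$$d_i<w_i-r/2\le r/2,\qquad w_i>d_i+r/2\ge0.$$

The upper constraint on $d_i$ is inactive, so $[g(c)+H_md]_i\ge0$. By (3), $g(c)=-(A+\alpha\Sigma)w$. Using (2) and $w_i>0$, we obtain

$$0\ge[A(w-d)]_i+\alpha(\Sigma_{ii}w_i-md_i)\ge\alpha m(w_i-d_i)>0,$$

a contradiction. $\square$

The next lemma reduces this step to operations that the network can perform.

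**Lemma III.3.** *For $r>0$, the point (4) can be computed from at most $2n$ linear systems whose matrices are principal submatrices of $H_m$, at most $n$ maxima over the agents, and local operations.*

*Proof.* Given $U\subseteq V$ and signs $s_i=\pm1$ for $i\in U$, define $u$ and $v$ by

$$u_i=0,\quad v_i=s_i\quad(i\in U),\qquad[H_mu+g(c)]_i=[H_mv]_i=0\quad(i\notin U).$$

This takes two linear systems if $U\ne V$. If $|v_i|=\|v\|>0$, then (2) gives $v_i[H_mv]_i>0$, so $i\in U$. It follows that $|v_i|<1$ off $U$, and that $s_i[H_mv]_i>0$ on $U$.

For $\theta>0$, the vector $d=u+\theta v$ minimizes the quadratic in (4) over $\|d\|\le\theta$ exactly when

- (i) $|d_i|\le\theta$ for $i\notin U$, and
- (ii) $s_i[H_md+g(c)]_i\le0$ for $i\in U$.

Condition (i) is equivalent to $\theta\ge\theta_U$, where

$$\theta_U=\max_{i\notin U}\frac{|u_i|}{1-v_i\operatorname{sgn}u_i},\qquad\theta_V=0.$$

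Condition (ii) is preserved when $\theta$ decreases, because $s_i[H_mv]_i>0$.

Start with $U=\emptyset$. We maintain the property that (i) and (ii) hold for some $\theta\ge r/2$, which is true initially. If $\theta_U\le r/2$, both conditions hold at $r/2$, and we stop.

Otherwise both hold at $\theta_U$. Add to $U$ all indices attaining the maximum, with $s_i=\operatorname{sgn}u_i$. These indices satisfy $u_i+\theta_Uv_i=s_i\theta_U$, so the enlarged set produces the same vector $d$ at this value of $\theta$. That vector satisfies (i) and (ii) for the enlarged set, with equality in (ii) at the new indices. The property is thus maintained, and $U$ can grow at most $n$ times. $\square$

### B. Asynchronous Implementation

Algorithm 1 maintains a center $c^k$ and a certified radius $r_k$. In each stage, every agent evaluates its own derivatives once. The algorithm uses $\alpha$ and $m$, but neither $M$ nor $L$.

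> **Algorithm 1** (Newton–Bisection)
>
> **Stage 0.** Evaluate at $0$, and set $(c^0,r_0)=(0,R)$.
>
> **Stage $k\ge1$.**
>
> 1. If stage $k-1$ was a rejection, evaluate at $z=\operatorname{Bi}(c^{k-1},r_{k-1})$, and set $(c^k,r_k)=(z,r_{k-1}/2)$.
> 2. Otherwise, evaluate at $z=\operatorname{Nw}(c^{k-1})$. If $\eta(z)\le r_{k-1}/2$, set $(c^k,r_k)=(z,\eta(z))$. If not, the stage is a *rejection*, and $(c^k,r_k)=(c^{k-1},r_{k-1})$.
>
> When agent $i$ completes stage $k$, it sets $x_i=c_i^k$.

To measure time, cut the activation sequence into consecutive *sweeps*. A sweep ends as soon as every agent has been active in it. Let $S(t)$ be the number of sweeps completed by iteration $t$. We give two admissible implementations.

**Local implementation.** First consider a program in rounds. In each round, an agent reads its neighbors' previous messages, computes, and broadcasts $O(1)$ numbers. During stage 0, the agents build a breadth first tree rooted at agent 1 and learn its height and size, in $O(D)$ rounds [18]. Any sum or maximum can then be collected and returned to all agents in $O(D)$ rounds.

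Conjugate gradients solve a positive definite system of order at most $n$ in at most $n$ steps [15]. They store $O(1)$ vectors and use one matrix product and two inner products per step. Agent $i$ keeps coordinate $i$ of each vector. A product with $H(c)$, or with a principal submatrix of $H_m$, takes one round. Hence a Newton stage takes at most $N_1=O(nD)$ rounds. By Lemma III.3, every stage takes at most $N=O(n^2D)$ rounds.

We execute this program without a clock, using the rule of [16]. An active agent that has completed round $s$ performs round $s+1$ if it holds the round $s$ messages of all its neighbors. Round 1 needs no messages. The counters of neighbors differ by at most one, so two buffers per neighbor suffice. By induction, all agents complete $s$ rounds within $s$ sweeps.

As in [1], messages contain $O(1)$ numbers and memory is proportional to the degree. Action (c) is not used.

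**Relay implementation.** The stage $k$ *record* of an agent consists of its label, $k$, and its evaluation in that stage. The stage 0 record also contains its row of $W$, and is created at its first activation. Agents forward their records in actions (b) and (c).

At its first activation with all $n$ records of stage $k$ in hand, an agent computes $(c^k,r_k)$ and the next point $z$ by itself. It thereby completes stage $k$, and it creates its record of stage $k+1$. At that moment every agent has already used the records of stage $k-1$, so these can be discarded. Thus an agent holds at most $3n$ records.

Agent $i$ creates its stage $k$ record at iteration $T_{i,k}$, where

$$T_{i,0}=\min\{t:i_t=i\},\qquad T_{i,k+1}=\min\{t:i_t=i,\ T_{j,k}\prec t\text{ for all }j\in V\}. \tag{5}$$

Put $T_k=\max_iT_{i,k}$. Records advance at least one edge per sweep, so $T_k$ occurs within $1+k(D+1)$ sweeps. For this implementation we set $N=D+2$.

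In both implementations, all agents complete stage $k$ within $N(k+1)$ sweeps.

## IV. Convergence Analysis

Section IV-A analyzes the stages and the activation process. Sections IV-B and IV-C give the rates in expectation and almost surely, and Section IV-D proves their optimality.

### A. Preliminaries

Let $k_0=2\lceil\log_2\max\{1,2LR/m\}\rceil$.

**Lemma IV.1.** *The radii are nonincreasing, and $\|c^k-x^*\|\le r_k\le R\,2^{-\lfloor k/2\rfloor}$. Every stage after $k_0$ is an accepted Newton step, and*

$$r_{k_0+j}\le2R\,2^{-2^j}\qquad(j\ge0).$$

*Proof.* Lemmas III.1 and III.2 give $\|c^k-x^*\|\le r_k$ by induction. Every stage $k\ge1$ other than a rejection at least halves the radius, and two rejections cannot be consecutive. This proves the first statement.

The first stage with $r_k\le m/(2L)$ therefore has $k\le k_0$, and it is not a rejection. By Lemma III.1 and induction, all later stages are accepted Newton steps, with $r_{k+1}\le Lr_k^2/m\le r_k/2$. Hence $r_{k_0+j}\le r_{k_0}(Lr_{k_0}/m)^{2^j-1}\le R\,2^{1-2^j}$. $\square$

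Set $r_{-1}=R$. For both implementations and all $k\ge0$, we conclude that

$$S(t)\ge Nk\quad\Longrightarrow\quad\|x(t)-x^*\|\le r_{k-1}. \tag{6}$$

The sweep lengths are independent and identically distributed. Let $\sigma$ be their mean. When $j$ agents are still missing from a sweep, the next activation is one of them with probability at least $j\pi$. Hence $\sigma\le h_n/\pi$, with equality under uniform activation. The strong law gives $S(t)/t\to1/\sigma$ almost surely.

**Lemma IV.2.** *For all integers $s,t\ge1$, we have $\mathbb P(S(t)<s)\le(2nt)^s(1-\pi)^t$.*

*Proof.* Suppose $S(t)=j$. Deleting the $j$ iterations at which sweeps end leaves $j+1$ possibly empty intervals, each of which misses some agent. We take a union bound over the deleted iterations and the missing agents. Since $\pi\le1/2$,

$$\mathbb P(S(t)=j)\le\binom tjn^{j+1}(1-\pi)^{t-j}\le n(2nt)^j(1-\pi)^t.$$

Summing over $j<s$ and using $2nt-1\ge n$ completes the proof. $\square$

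The next lemma defines the constant $\tau$.

**Lemma IV.3.** *There is a constant $\tau$, depending only on the graph and $(p_i)$, such that $T_k/k\to\tau$ almost surely. It satisfies*

$$\sigma\le\tau\le\frac2\pi\,(D+1+2\ln n),$$

*and $\tau=\sigma$ if $D\le2$. Under uniform activation we also have $\tau\ge nD/(4eb)$, where $b$ is the largest number of agents in a ball of radius 3.*

*Proof.* *Existence.* Define $T^u_{i,k}$ by the recursion (5), starting from the first activation of each agent after iteration $u$. Put $T^u_k=\max_iT^u_{i,k}$. Let $K(u,v)$ be the largest $k\ge1$ with $T_k^u\le v$, or $0$ if there is none.

By transitivity of $\prec$, the recursion is monotone in its starting times. For $u\le v$ and $k=K(u,v)$, we have $T^u_{j,k}\le T^v_{j,0}$ for all $j$. Hence $T^u_{k+l}\le T^v_l$ for all $l$, and so

$$K(u,w)\ge K(u,v)+K(v,w)\qquad(u\le v\le w).$$

Moreover, $0\le K(u,v)\le v-u$, and $K(u,v)$ is a fixed function of $(i_{u+1},\dots,i_v)$. For such a superadditive process over an i.i.d. sequence, Kingman's theorem [19] states that $K(0,t)/t$ converges almost surely to a constant. The constant is positive, since $T_k$ occurs within $1+k(D+1)$ sweeps. Call it $1/\tau$. As $K(0,T_k)=k$, we get $T_k/k\to\tau$.

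*Comparison with $\sigma$.* Each $T_{i,k+1}$ lies in $(T_k,T_{k+1}]$, so every agent is active in this interval. Thus $\tau\ge\sigma$. If $D\le2$, then $s\prec t$ is equivalent to $s<t$. In that case $T_k$ is the end of sweep $k+1$, and $\tau=\sigma$.

*Upper bound.* For each ordered pair $(j,i)$, wait after the stopping time $T_k$ until the agents of a fixed shortest path from $j$ to $i$ have been active in order. The largest of these $n^2$ waiting times bounds $T_{k+1}-T_k$. Each is a sum of at most $D+1$ independent geometric variables $G$ with parameter at least $\pi$, and

$$\mathbb E\,e^{\pi G/2}\le\frac{\pi}{e^{-\pi/2}-1+\pi}\le2.$$

Jensen's inequality gives $\mathbb E[T_{k+1}-T_k]\le(2/\pi)\ln(n^22^{D+1})$. Fatou's lemma then gives the bound on $\tau$.

*Uniform activation.* Take agents $i,j$ at distance $D$. Since $T_{i,0}\prec T_{j,1}\prec T_{i,2}\prec\cdots$, a message starting at $i$ can cross at least $kD$ edges by time $T_k$. In one iteration it crosses at most two edges. If it moves, it starts within distance 1 of the active agent and ends within distance 2 of it.

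So there are $l=\lceil kD/2\rceil$ iterations up to $T_k$ whose active agents are successively within distance 3, the first being within distance 1 of $i$. For $t=\lfloor nl/(2eb)\rfloor$, this gives

$$\mathbb P(T_k\le t)\le\binom tl\Big(\frac bn\Big)^l\le2^{-l}.$$

Letting $k\to\infty$ yields $\tau\ge nD/(4eb)$. $\square$

In particular, $\tau=\Theta(n(D+\log n))$ under uniform activation on graphs of bounded degree.

### B. Convergence in Expectation

We first give a global linear rate that does not involve $\alpha,m,M,L$ or the weights.

**Theorem IV.4.** *Let $\ell=\lceil\ln(2n)/\pi\rceil$. Under Assumptions 1–3, both implementations satisfy, for all $t\ge0$,*

$$\mathbb E\|x(t)-x^*\|\le3R\Big(1-\frac1{8N}\Big)^{\lfloor t/\ell\rfloor}.$$

*Proof.* Lemma IV.1 and (6) give $\|x(t)-x^*\|\le3R\,2^{-S(t)/(2N)}$. A block of $\ell$ iterations activates every agent with probability at least $1-n(1-\pi)^\ell\ge1/2$, and any such block contains the end of a sweep. Since disjoint blocks are independent,

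$$\mathbb E\,2^{-S(t)/(2N)}\le\Big(\frac{1+2^{-1/(2N)}}2\Big)^{\lfloor t/\ell\rfloor}.$$

The claim follows from $2^{-u}\le1-u/2$ for $0\le u\le1$. $\square$

The quadratic phase gives a much better bound for large $t$.

**Theorem IV.5.** *Let $t\ge1$ and $B=(2nt)^N$. Under Assumptions 1–3, both implementations satisfy*

$$\mathbb E\|x(t)-x^*\|\le3R\,(1-\pi)^t\,B^{\,k_0+3+\log_2\log_2(2B)}.$$

*As $t\to\infty$, this is at most $(1-\pi)^t\,t^{O(\log\log t)}$.*

*Proof.* Split the expectation according to $Nk\le S(t)<N(k+1)$. By (6) and Lemma IV.2,

$$\mathbb E\|x(t)-x^*\|\le(1-\pi)^t\sum_{k\ge0}r_{k-1}B^{k+1}.$$

Let $j_0=\lceil\log_2\log_2(2B)\rceil$. Since $B\ge2$, the terms with $k\le k_0+j_0+1$ sum to at most $2RB^{k_0+j_0+2}$.

By Lemma IV.1, the term with $k=k_0+j+1$ is at most $b_j=2R\,2^{-2^j}B^{k_0+j+2}$. For $j\ge j_0$ we have $b_{j+1}=B\,2^{-2^j}b_j\le b_j/2$. The remaining terms therefore sum to at most $b_{j_0}\le RB^{k_0+j_0+2}$. $\square$

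Both theorems carry over to the objective, because $F(x(t))-F(x^*)\le\frac n2(2+\alpha M)R\,\|x(t)-x^*\|$.

### C. Almost Sure Superlinear Rate of Convergence

We measure the rate by

$$\gamma(t)=\frac1t\log_2\ln\frac1{\|x(t)-x^*\|},$$

so that $\|x(t)-x^*\|=\exp(-2^{\gamma(t)t})$. We set $\gamma(t)=+\infty$ when the error is zero, and $\gamma(t)=-\infty$ when it is at least one.

**Theorem IV.6.** *Under Assumptions 1–3, almost surely,*

$$\liminf_{t\to\infty}\gamma(t)\ge\begin{cases}\dfrac1{N_1\sigma}=\Omega\Big(\dfrac{\pi}{nD\log n}\Big)&\text{for the local implementation},\\[3mm]\dfrac1\tau&\text{for the relay implementation}.\end{cases}$$

*In particular, the error of the relay implementation stays below $\epsilon$ after $(\tau+o(1))\log_2\ln(1/\epsilon)$ activations, almost surely as $\epsilon\to0$.*

*Proof.* Let $k(t)$ be the last stage completed by all agents at iteration $t$. Once $k(t)\ge k_0$, Lemma IV.1 gives

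$$\|x(t)-x^*\|\le2R\,2^{-2^{k(t)-k_0}}.$$

Thus $\liminf\gamma(t)\ge\liminf k(t)/t$.

In the local implementation, all stages after $k_0$ are Newton stages. So stage $k\ge k_0$ is complete within $N(k_0+1)+N_1(k-k_0)$ sweeps. Since $S(t)/t\to1/\sigma$, we obtain $\liminf k(t)/t\ge1/(N_1\sigma)$.

In the relay implementation, stage $k$ is complete at $T_{k+1}$. Lemma IV.3 gives $k(t)/t\to1/\tau$. $\square$

**Remark.** Agents need not stay idle while they wait for messages. Suppose that they also run another method with iterates $y(t)$, such as that of [1] or an accelerated method. This requires a second evaluation in one activation per agent and stage. Let agent $i$ report the projection of $y_i(t)$ onto its latest interval $[c_i^k-r_k,c_i^k+r_k]$, or $y_i(t)$ itself if it has no interval yet. The interval contains $x_i^*$, so the reported error is at most $\min\{|y_i(t)-x_i^*|,\,2r_k\}$. The combination satisfies Theorem IV.6, and it is at least as accurate as $y(t)$ in every coordinate at every iteration.

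### D. Optimality of the Rates

In this subsection $m<M$, since otherwise all the $f_i$ are quadratic. The graph, $W,\alpha,m,M,L$ and $(p_i)$ are fixed but arbitrary.

Fix an activation sequence and a nonempty set $J\subseteq V$. A *depth function* assigns an integer $\kappa(t)\ge0$ to each iteration with $i_t\in J$, subject to two conditions on these iterations.

- (D1) If $s\prec t$, then $\kappa(s)\le\kappa(t)$.
- (D2) For each $t$, there is $j\in J$ such that $\kappa(s)<\kappa(t)$ whenever $s\prec t$ and $i_s=j$.

We build objectives with nested perturbations, in which locating one level requires the previous level of every agent in $J$.

**Lemma IV.7.** *There are a constant $C$ and a random family $(f_i)$, satisfying Assumptions 1 and 2 with $R=(m+M)/(2m)$, with the following property. Fix any admissible method, seed, activation sequence, depth function for $J$, and integer $\nu\ge0$. Then*

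$$|x_{i_t}(t)-x^*_{i_t}|\ge\exp\big(-C\,2^{\kappa(t)+\nu}\big)\quad\text{for all }t\text{ with }i_t\in J, \tag{7}$$

*except with probability at most $2^{-\nu-2}\sum_{t:\,i_t\in J}2^{-\kappa(t)}$.*

*Proof.* *Construction.* Let $\mu=(m+M)/2$ and

$$Q=\alpha\mu(A+\alpha\mu I)^{-1}=\frac{\alpha\mu}{1+\alpha\mu}\sum_{k\ge0}\Big(\frac W{1+\alpha\mu}\Big)^k.$$

The rows of $Q$ sum to one. Since the graph is connected, $\omega=\min_{i,j}Q_{ij}$ is positive.

Fix a smooth function $\psi$ with $\psi(u)=u$ for $|u|\le1/2$ and $\psi(u)=0$ for $|u|\ge1$. Choose $0<a\le1/4$ so that $\mu a|\psi''|\le(M-m)/2$ and $\mu a|\psi'''|\le L$ everywhere.

For $i\in J$ and $k\ge0$, let the variables $\xi_i^k$ be independent and uniform on $[-1,1]$. Put $\xi_i^k=0$ for $i\notin J$. Starting from $\rho_0=1/2$ and $y^0=\mathbf 1$, define

$$\rho_{k+1}=2^{-k-3}\omega a\rho_k^2,\qquad y^{k+1}=y^k+a\rho_k^2\,Q\xi^k,$$

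$$\phi_{i,k}(u)=-\mu a\rho_k^3\,\xi_i^k\,\psi\Big(\frac{u-y_i^k}{\rho_k}\Big),\qquad f_i(u)=\frac\mu2(u-1)^2+\sum_{k\ge0}\phi_{i,k}(u).$$

Since $\ln(1/\rho_{k+1})=2\ln(1/\rho_k)+O(k+1)$, the sequence $2^{-k}\ln(1/\rho_k)$ is bounded. Choose $C$ such that $\rho_{k+2}/2\ge\exp(-C2^k)$ for all $k\ge0$.

*Regularity.* The function $\phi_{i,k}$ is supported in $I_{i,k}=[y_i^k-\rho_k,\,y_i^k+\rho_k]$. On the middle half of this interval it is affine, with slope $-\mu a\rho_k^2\xi_i^k$. We have

$$|y_i^{k+1}-y_i^k|+\rho_{k+1}\le2a\rho_k^2\le\rho_k/4,$$

so $I_{i,k+1}$ lies strictly inside that middle half. For fixed $i$, the functions $\phi_{i,k}''$ therefore have disjoint supports. They satisfy $|\phi_{i,k}''|\le\rho_k(M-m)/2$ and $|\phi_{i,k}'''|\le L$.

It follows that the series for $f_i$ converges in $C^2$. Its partial sums satisfy Assumptions 1 and 2, and hence so does $f_i$. Near $0$, the function $f_i$ equals the fixed quadratic. Thus $R=\mu/m$, and the values at $0$ reveal nothing about $\xi$.

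*The minimizer.* Let $y=\lim_ky^k$. Each $y_i$ lies in the middle half of every $I_{i,k}$. Hence

$$g(y)=(A+\alpha\mu I)(y-\mathbf 1)-\alpha\mu a\sum_{k\ge0}\rho_k^2\xi^k=0.$$

So $x^*=y$, and $|x_i^*-y_i^k|\le\rho_k/2$ for all $i$ and $k$.

*A truncated run.* Run the method with modified answers. When $i=i_t\in J$, put $l=\kappa(t)+\nu$ and answer from the function $\frac\mu2(u-1)^2+\sum_{k\le l}\phi_{i,k}(u)$. This function depends only on $\xi^0,\dots,\xi^{l-1}$ and $\xi_i^l$. Agents outside $J$ receive true answers, from functions that do not depend on $\xi$.

By induction and transitivity of $\prec$, the query $q_t$ in this run depends only on the variables occurring in the functions used at iterations $s\prec t$. Fix $t$ with $i=i_t\in J$, and let $j$ be given by (D2). By (D1) and (D2), $q_t$ does not depend on $\xi_j^l$. Conditionally on all the other variables, $y_i^{l+1}$ is uniform on an interval of length $2a\rho_l^2Q_{ij}\ge2a\omega\rho_l^2$. Consequently

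$$\mathbb P(q_t\in I_{i,l+1})\le\frac{\rho_{l+1}}{a\omega\rho_l^2}=2^{-l-3}.$$

Likewise, $x_i(t)$ does not depend on $\xi_i^{l+1}$, so $\mathbb P(x_i(t)\in I_{i,l+2})\le2^{-l-4}$.

*Conclusion.* By a union bound over $t$, none of these events occurs, except with the stated probability. In that case the omitted terms vanish near every query, so the truncated run coincides with the true run. Moreover, $x_i(t)\notin I_{i,l+2}$ gives $|x_i(t)-x_i^*|\ge\rho_{l+2}/2$, which implies (7). $\square$

**Theorem IV.8.** *Let $m<M$, and consider any admissible method under Assumption 3.*

*(a) There are objectives satisfying Assumptions 1 and 2 for which, almost surely,*

$$\limsup_{t\to\infty}\gamma(t)\le\frac1\tau.$$

*(b) There are constants $C'$ and $t_0$, independent of the method, with the following property. For each $t\ge t_0$, some objectives satisfying Assumptions 1 and 2, with $R=(m+M)/(2m)$, give*

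$$\mathbb E\|x(t)-x^*\|\ge(1-\pi)^t\,t^{\log_2\ln t-C'}.$$

*(c) For all objectives, all $t$, and every agent $i$ with $p_i=\pi$, we have $\mathbb E\|x(t)-x^*\|\ge|x_i^*|(1-\pi)^t$.*

*Proof.* (a) Take $J=V$ and $\kappa(t)=\max\{k:T_{i_t,k}\le t\}$.

Suppose $s\prec t$ and $\kappa(s)=k\ge1$. By (5) and transitivity, $T_{j,k-1}\prec t$ for all $j$. Hence $\kappa(t)\ge k$, which proves (D1).

Suppose $\kappa(t)=k$. Then $t<T_{i_t,k+1}$, so $T_{j,k}\not\prec t$ for some $j$. Every activation $s\prec t$ of this agent has $s<T_{j,k}$, and hence $\kappa(s)<k$. This proves (D2).

If $\kappa(t)=k\ge1$, then $T_{k-1}<t<T_{k+1}$. By Lemma IV.3, $\kappa(t)/t\to1/\tau$ almost surely, and in particular $\sum_t2^{-\kappa(t)}<\infty$.

Fix such an activation sequence and a seed. The failure probability in Lemma IV.7 tends to zero as $\nu\to\infty$. So for almost every $\xi$, inequality (7) holds with some finite $\nu$. This gives

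$$\gamma(t)\le\frac{\kappa(t)+\nu+\log_2C}{t}\longrightarrow\frac1\tau.$$

By Fubini's theorem, almost every fixed $\xi$ has this property for almost every activation sequence and seed.

(b) Take $J=\{i\}$ with $p_i=\pi$, and let $\kappa$ count the earlier activations of $i$. This is a depth function. With $\nu=0$, the failure probability in Lemma IV.7 is at most $1/2$.

Let $k=\lfloor\log_2\ln t\rfloor$, with $t$ large enough that $k\ge1$. Agent $i$ is active exactly $k$ times up to $t$ with probability

$$\binom tk\pi^k(1-\pi)^{t-k}\ge\Big(\frac{\pi t}k\Big)^k(1-\pi)^t.$$

For every such sequence, (7) at the last of these activations shows that the error at time $t$, averaged over $\xi$, is at least $\frac12\exp(-C2^k)\ge\frac12t^{-C}$. For large $t$ we have $(\pi/k)^k\ge2/t$. The expected error, averaged over $\xi$, is therefore at least $(1-\pi)^t\,t^{\log_2\ln t-C-2}$. Some value of $\xi$ attains this bound.

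(c) With probability $(1-\pi)^t$, agent $i$ has not yet been active, and then $x_i(t)=0$. $\square$

## V. Comparison with Asynchronous Network Newton

Consider uniform activation. Theorem IV.8 of [1] bounds the expected objective gap by a multiple of $(1-\beta)^t$. In the notation of that paper,

$$\beta=\frac{\alpha m\varepsilon(2\lambda^2-\varepsilon\Lambda^2)}{n\lambda}\le\frac{\alpha m\lambda^3}{n\Lambda^2}\le\frac1n\cdot\frac{\alpha m}{2(1-\delta)+\alpha M}.$$

This tends to zero with $\alpha$, which is the regime in which (1) approximates the consensus problem. Our Theorem IV.5 replaces the base $1-\beta$ by the optimal base $1-1/n$.

Theorem IV.15 of [1] gives quadratic decrease while a weighted expected error lies in $[\theta\Gamma(t),\,\theta/(\theta\Gamma_1+1))$, where $\Gamma(t)\ge\sqrt{1-1/n}$. The endpoints of this interval differ by a factor of at most $\sqrt{n/(n-1)}$. In Algorithm 1, the quadratic phase begins within $k_0$ stages and never ends.

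The experiment in [1] uses the complete graph on five agents. Its parameters give $1-\beta\approx0.938$, and the quadratic interval spans a factor below $1.12$. On the same network, for all objectives satisfying Assumptions 1 and 2, our base in expectation is $0.8$. Also $\tau=5h_5=137/12$, so the relay implementation asymptotically doubles the guaranteed number of correct digits about every $11.4$ activations.

## VI. Conclusion

We have given an asynchronous Newton method for the penalized consensus problem that converges globally and, almost surely, doubly exponentially. With short messages and local memory, it attains the optimal worst case expected error $(1-\pi)^t\,t^{\Theta(\log\log t)}$. With relayed records, it also attains the optimal almost sure exponent $1/\tau$ on every connected graph.

Since $\sigma\le\tau$, the almost sure exponent of the local implementation is within a factor $O(nD)$ of the optimum. We do not know the best exponent for short messages. The bisection step uses scalar local variables, which is the case treated in [1], and finite termination of conjugate gradients uses exact arithmetic. Vector variables and finite precision are left for future work.
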